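# CONJUGATE CONVEX FUNCTIONS IN PAIRS OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## Synopsis

A. Brøndsted (Mat. Fys. Medd. Dan. Vid. Selsk. 34, no. 2 (1964)) characterized, in reflexive Banach spaces, the mutually conjugate convex functions whose domains both have relative interior points. His theorem is extended, with relative interiors and distances taken in the norm, to any two real Banach spaces which norm each other, provided one has finite codimension in the dual of the other. If one of the spaces is separable, or more generally weakly compactly generated, this proviso is also necessary.

## Introduction

This paper asks how far reflexivity can be removed from the concluding theorem of Brøndsted [2, 5.3]. That theorem concerns two properties of a closed convex function. The first is that its domain has a relative interior point. The second is that, after subtraction of a linear function, it grows at least like a multiple of the distance to its linearity space. In a reflexive Banach space conjugation interchanges these properties. We keep Brøndsted's assumption that the spaces $E_1$ and $E_2$ norm each other, but do not require either to be the dual of the other. Closedness of functions then refers to the duality, while relative interiors and distances refer to the norms. The answer depends on the numbers

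$$d_1=\dim E_2^*/E_1,\qquad d_2=\dim E_1^*/E_2 .$$

For interior points, the relation between growth and conjugation was established in general by Moreau [7] and Rockafellar [11]; for quasi-relative interiors see Zălinescu [14]. When $E_2=E_1^*$, the statement about relative interiors follows from Brøndsted's argument and the Banach–Dieudonné theorem, and we regard it as known. For other pairs it leads to a question on norming subspaces, where the closest work is that of Davis and Lindenstrauss [4] and Davis and Johnson [3]. Solving a problem of Schäffer, the latter determined the spaces $E_1$ in which inequality (1) below holds for the closed subspaces of *every* norming partner $E_2$. Here the question is considered for each individual pair. Sets which are closed on bounded parts also enter. They were studied for Banach lattices by Tantrawan and Leung [13]. That symmetric convex sets can behave better in this respect than general ones appears, in other settings, in Shavgulidze [12] and Ostrovskii [9].

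Section 1 collects the notions and known theorems to be used. Section 2 contains two closedness theorems for cones when $d_1$ or $d_2$ is finite. Section 3 shows that their conclusion fails, even for subspaces, when $d_1=d_2=\infty$ and one of the spaces is weakly compactly generated. In Section 4 the theorem on second conjugates [2, 3.10] is extended, under finite codimension hypotheses, to three classes of functions assumed closed only on bounded sets. Section 5 contains the main theorem: Brøndsted's theorem holds if $\min(d_1,d_2)<\infty$, and, when one of the spaces is weakly compactly generated, only then. An example shows that the necessity does not extend to all pairs.

## 1. Pairs of Banach spaces

All vector spaces are real, and $B(L)$ is the closed unit ball of a normed space $L$. A *pair* consists of two Banach spaces $E_1,E_2$ and a bilinear form $\xi x$ such that

$$\|x\|=\sup_{\xi\in B(E_2)}|\xi x|,\qquad \|\xi\|=\sup_{x\in B(E_1)}|\xi x|\qquad(x\in E_1,\ \xi\in E_2).$$

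Thus $E_1\subseteq E_2^*$ and $E_2\subseteq E_1^*$ isometrically, with codimensions $d_1$ and $d_2$. By the bipolar theorem $B(E_1)$ is weak\* dense in $B(E_2^*)$. Every statement about pairs has a dual, obtained by interchanging the indices. With the maximum norm and the sum norm respectively, $E_1\times R^k$ and $E_2\times R^k$ form a pair with the same $d_1,d_2$.

Both $\sigma(E_1,E_2)$ and $\sigma(E_2,E_1)$ are denoted by $\sigma$, and *closed* means $\sigma$-closed. Balls are closed. A set is *boundedly closed* if its intersection with every ball is closed; such a set is norm-closed. The annihilator of $M$ in the other space of the pair is $M^\perp$. For a subspace $L\subseteq E_2$ we write $\|x|_L\|=\sup_{\xi\in B(L)}|\xi x|$. The norm-closed affine hull of $M$ is $m(M)$. A *relative interior point* of $M$ is an interior point of $M$ in $m(M)$ for the norm topology.

As in [2], $(D,f)$ is a real function $f$ with non-empty domain $D\subseteq E_1$, and $[D,f]$ is its epigraph. We put $f=\infty$ outside $D$. The function is convex, closed or boundedly closed if $[D,f]$ is. So it is boundedly closed precisely when it is $\sigma$-lower semi-continuous on each ball. Its conjugate $(\Gamma,\varphi)$ is given by $\varphi(\xi)=\sup_{x\in D}(\xi x-f(x))$ on the set $\Gamma\subseteq E_2$ where this is finite, provided $\Gamma\ne\emptyset$. Its *linearity space* $F$ consists of the $z\in E_1$ for which there is a number $\lambda(z)$ with

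$$f(x+tz)=f(x)+t\lambda(z)\qquad(x\in D,\ t\in R).$$

1.1. *A closed convex function has a conjugate $(\Gamma,\varphi)$, which is closed and convex, and it equals its second conjugate. Its linearity space is $(\Gamma-\xi_0)^\perp$ for any $\xi_0\in\Gamma$* ([2, 3.6, 3.7, 3.10, 5.1]).

1.2. *A norm lower semi-continuous convex function in a Banach space is norm continuous, relative to its domain, at the relative interior points of that domain* ([2, 2.10]).

1.3. (Krein–Šmulian.) *A convex subset of a dual Banach space is weak\* closed if its intersection with every ball is weak\* closed* ([5]).

1.4. (Helly.) *If $\zeta\in Y^{**}$ and $W\subseteq Y^*$ is finite-dimensional, some $y\in Y$ with $\|y\|\le\|\zeta\|+1$ agrees with $\zeta$ on $W$* ([5]).

1.5. *If a separable Banach space $X$ contains no isomorphic copy of $\ell_1$, every element of $X^{**}$ is the weak\* limit of a sequence from $X$* ([8]).

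1.6. (Bourgain.) *If a Banach space $Y$ contains no isomorphic copy of $\ell_1$, every bounded sequence in $Y^*$ has a weak\* convergent sequence of convex blocks* ([10, Proposition 11]). Convex blocks are convex combinations over successive disjoint finite sets of indices.

A Banach space is *weakly compactly generated* (WCG) if some weakly compact set spans a norm dense subspace. Separable spaces are WCG, and so are quotients of WCG spaces.

1.7. *Let $X$ be WCG. Every point in the weak\* closure of a bounded subset of $X^*$ is the weak\* limit of a sequence from that subset. If countably many elements of $X^*$ separate the points of $X$, then $X$ is separable* ([1]; [5, Chapter 13]).

## 2. Boundedly closed cones

Cones are convex and contain the origin.

2.1. *Let $K$ be a cone in a normed space and $\pi$ a linear map such that $V=\pi(K)$ is a finite-dimensional subspace. Then there is a continuous map $h:V\to K$ with $h(0)=0$ and $\pi h(v)=v$.*

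Proof. Take a basis $(v_j)$ of $V$ and $k_j^\pm\in K$ with $\pi k_j^\pm=\pm v_j$. Put $h(\sum c_jv_j)=\sum(c_j^+k_j^++c_j^-k_j^-)$, where $c^\pm=\max(\pm c,0)$.

For $M\subseteq E_2^*$ let $M^+$ be the set of weak\* limits of bounded nets from $M$. If $M$ is a cone or a subspace, so is $M^+$.

2.2. Theorem. *Let $d_1<\infty$, and let $\pi:E_2^*\to E_2^*/E_1$ be the quotient map. A boundedly closed cone $K\subseteq E_1$ is closed if $V=\pi(K^+)$ is a subspace.*

Proof. Choose $h:V\to K^+$ by 2.1. Consider the cones $M\subseteq E_2^*$ such that

$$K^+\subseteq M,\qquad \pi(M)=V,\qquad M\cap E_1=K.$$

One of them is $K^+$, and by Zorn's lemma there is a maximal one, $M$. We show that $M^+$ has the same three properties.

Let $g$ be the weak\* limit of a bounded net $(g_i)$ in $M$. Passing to a subnet, assume $\pi g_i\to u\in V$. Replacing $g_i$ by $g_i+h(u-\pi g_i)$, we may assume $\pi g_i=u$ for all $i$. Put $k=h(-u)$. Then $g_i+k\in M\cap E_1=K$. Hence $g+k\in K^+$, and $\pi g\in V$.

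Suppose in addition that $g\in E_1$. We claim that $ng+k\in K^+$ for all integers $n\ge0$. This holds for $n=0$. If it holds for $n$, then

$$ng+k+g_i\in M\cap E_1=K\qquad\text{for all }i,$$

and passage to the limit gives it for $n+1$. In particular, for fixed $i$ the points $g+(k+g_i)/n$ belong to $K$. They converge in norm to $g$, so $g\in K$.

By maximality $M^+=M$. Thus $M$ is weak\* closed by 1.3, and $K=M\cap E_1$ is closed.

2.3. Theorem. *Let $d_2<\infty$, and let $\pi:E_1^*\to E_1^*/E_2$ be the quotient map. Let $K\subseteq E_1$ be a boundedly closed cone and $K^\circ=\{\zeta\in E_1^*\mid \zeta\le0\text{ on }K\}$. If $\pi(K^\circ)$ is a subspace, then $K$ is closed.*

Proof. Let $x_0\notin K$. Separating $x_0$ from the closed convex set $K\cap nB(E_1)$, we obtain $\xi_n\in E_2$ with $\xi_nx_0=1$ and $\xi_nk\le\|k\|/n$ for $k\in K$. The function

$$p(x)=\inf_{k\in K}\big(\|x+k\|/n-\xi_nk\big)$$

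is sublinear, and $|p(x)|\le\|x\|/n$. A linear minorant $\eta_n$ of $p$ satisfies $\|\eta_n\|\le1/n$ and $\zeta_n=\xi_n-\eta_n\in K^\circ$. Moreover $\pi\zeta_n\to0$. With $h:\pi(K^\circ)\to K^\circ$ as in 2.1, the functionals $\zeta_n+h(-\pi\zeta_n)$ belong to $K^\circ\cap E_2$, and their values at $x_0$ tend to $1$. So $x_0$ is not in the closure of $K$.

For $i=1,2$ we introduce the condition

$(P_i)$ *Every boundedly closed subspace of $E_i$ is closed.*

If $K$ is a subspace, so are $K^+$ and $K^\circ$. Hence 2.2, 2.3 and their duals give

2.4. Theorem. *If $\min(d_1,d_2)<\infty$, then $(P_1)$ and $(P_2)$ hold.*

## 3. Boundedly closed subspaces

In this section we write $X=E_1$ and $Y=E_2$. The first statement uses the argument of Grothendieck's completeness theorem.

3.1. *Condition $(P_2)$ holds if and only if for every boundedly closed subspace $L\subseteq Y$ there is a $c>0$ such that*

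$$\operatorname{dist}(x,L^\perp)\le c\,\|x|_L\|\qquad(x\in X).\tag{1}$$

Proof. Suppose (1) holds. If $y\in L^{\perp\perp}$ and $\|y\|\le1/c$, then $|yx|\le\|x|_L\|$ for all $x$. Since $B(L)$ is closed, this gives $y\in B(L)$. Thus $L=L^{\perp\perp}$.

Conversely, assume $(P_2)$, and let $\lambda\in L^*$, $\lambda\ne0$, be a norm limit of restrictions $x|_L$. Then $\lambda$ is $\sigma$-continuous on bounded sets. So $\ker\lambda$ is boundedly closed, hence closed. Some $x\in X$ therefore vanishes on $\ker\lambda$ but not on $L$, and $\lambda$ is a multiple of $x|_L$. Thus the restriction map $X\to L^*$ has norm-closed range, and (1) follows from the open mapping theorem.

We give two constructions of subspaces violating (1). The first uses the condition

$(S_2)$ *For every $\zeta\in Y^{**}$ and every finite $\Psi\subseteq Y^*$, some bounded sequence in $Y$ converges to $\zeta$ pointwise on $X\cup\Psi$,*

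and its dual $(S_1)$. If $X$ is WCG, then $(S_2)$ holds. Indeed, by 1.4 the restriction $\zeta|_X$ is in the weak\* closure of the set of $y\in Y$ which have norm at most $\|\zeta\|+1$ and agree with $\zeta$ on $\Psi$, so 1.7 applies. If $X$ is separable and contains no copy of $\ell_1$, then $(S_1)$ holds by 1.5.

The device of moving vectors of $X$ slightly out of $X$ comes from [4]. Here it has to be combined with a simultaneous construction in $Y$, because the subspace obtained must be closed.

3.2. *If $d_1=d_2=\infty$ and $(S_1)$, $(S_2)$ hold, then neither $(P_1)$ nor $(P_2)$ holds.*

Proof. At step $n$ we shall choose

- elements $x_n\in X$, $\psi_n\in Y^*$ and $z_n\in X^*$;
- a bounded sequence $(y_{nk})_k$ in $Y$ converging weak\* in $X^*$ to $z_n$, and a weak\* cluster point $\hat z_n\in Y^{**}$ of it;
- a bounded sequence $(u_{nk})_k$ in $X$ converging weak\* in $Y^*$ to $\psi_n$, and a weak\* cluster point $\hat\psi_n\in X^{**}$ of it;
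- finite-dimensional subspaces $F_n\supseteq F_{n-1}$ of $X$ and $L_n\supseteq L_{n-1}$ of $Y$, starting from $F_0=\{0\}$, $L_0=\{0\}$.

Note that $\hat z_n|_X=z_n$ and $\hat\psi_n|_Y=\psi_n$. We require the following.

(a) $\psi_1,\dots,\psi_n$ are linearly independent modulo $X$, and $z_1,\dots,z_n$ modulo $Y$.

(b) $L_n\subseteq F_n^\perp$, and for $l,m\le n$ we have $z_m|_{F_n}=0$, $\psi_m|_{L_n}=0$ and $\hat z_l(\psi_m)=\hat\psi_l(z_m)=0$.

(c) $\|\psi_n-x_n\|\le1/n$, $\|z_n\|\le1$ and $z_n(x_n)>1/3$.

(d) For each $m\le n$ there are $k,k'\ge n$ with $\operatorname{dist}(y_{mk},L_n)<1/n$ and $\operatorname{dist}(u_{mk'},F_n)<1/n$.

Suppose the steps before $n$ are done. Let $N\subseteq Y^*$ be the common kernel of the elements of $L_{n-1}$ and the $\hat z_m$, $m<n$. Let $W\subseteq X^{**}$ be spanned by $F_{n-1}$ and the $\hat\psi_m$, $m<n$. The space $N\cap X$ is infinite-dimensional, so by Riesz's lemma it contains a sequence of unit vectors with mutual distances at least $9/10$. Bounded subsets of $W$ are relatively compact, so one of these vectors, $x_n$, satisfies $\operatorname{dist}(x_n,W)>1/3$.

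Let $W_\perp\subseteq X^*$ be the common kernel of the elements of $W$. The $z\in W_\perp$ with $\|z\|<1$ and $z(x_n)>1/3$ form a non-empty norm-open subset of $W_\perp$. Now $W_\perp$ has finite codimension in $X^*$, whereas $Y+\operatorname{span}\{z_m\mid m<n\}$ has infinite codimension. So we can choose such a $z=z_n$ outside the latter space. For the same reason there is a $\psi_n\in N$ within $1/n$ of $x_n$ and outside $X+\operatorname{span}\{\psi_m\mid m<n\}$. This gives (a) and (c).

By (a), $z_n$ extends to an element of $Y^{**}$ vanishing at $\psi_1,\dots,\psi_n$. Condition $(S_2)$ then supplies $(y_{nk})_k$, and any cluster point $\hat z_n$ vanishes at $\psi_1,\dots,\psi_n$. Likewise $(S_1)$ supplies $(u_{nk})_k$ and a $\hat\psi_n$ vanishing at $z_1,\dots,z_n$. Now (b) holds with $F_{n-1},L_{n-1}$ in place of $F_n,L_n$.

For $m\le n$, the functional $\hat z_m$ vanishes on the finite-dimensional space $U=F_{n-1}+\operatorname{span}\{\psi_1,\dots,\psi_n\}$. So some $y_{mk}$ with $k\ge n$ has norm less than $1/n$ on $U$. It is therefore at distance less than $1/n$ from an element of $Y$ annihilated by $U$. Adjoin these $n$ elements to $L_{n-1}$ to form $L_n$. Each $\hat\psi_m$ vanishes on $L_n+\operatorname{span}\{z_1,\dots,z_n\}$, and the same argument produces $F_n$. This gives (b) and (d).

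Put $L=(\bigcup F_n)^\perp$. It is closed and contains every $L_n$. By (d), $\psi_m$ is in the weak\* closure of $\bigcup F_n$, so it vanishes on $L$. Similarly $z_m$ is in the weak\* closure of $L$, so it vanishes on $L^\perp$. By (c),

$$\|x_m|_L\|\le1/m,\qquad\operatorname{dist}(x_m,L^\perp)>1/3 .$$

Thus $(P_2)$ fails by 3.1. The hypotheses are symmetric, so $(P_1)$ fails too.

The second construction places in $Y$ a version of Mazurkiewicz's subspace of $\ell_1$ [6]. Let $Y_s\subseteq X^*$ be the space of weak\* limits of sequences from $Y$, and define $X_s\subseteq Y^*$ dually. An *$\ell_1$-sequence* is a sequence equivalent to the unit vector basis of $\ell_1$.

3.3. *If $Y$ contains a $\sigma$-null $\ell_1$-sequence and $\dim Y_s/Y=\infty$, then neither $(P_1)$ nor $(P_2)$ holds.*

Proof. Index the sequence as $t_{nk}$ $(n\ge1,\ k\ge0)$, and take $\alpha>0$ with $\|\sum c_{nk}t_{nk}\|\ge\alpha\sum|c_{nk}|$. A biorthogonal sequence in $Y_s/Y$ gives $z_n\in Y_s$ and $\phi_n\in X^{**}$ such that $\phi_n|_Y=0$, and $\phi_m(z_n)\ne0$ exactly when $m=n$. Choose $y_{nk}\in Y$ converging weak\* to $z_n$ as $k\to\infty$. After scaling, $z_n$ and all $y_{nk}$ have norm at most $\alpha/(4n)$. Put

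$$g_{n0}=t_{n0}+z_n,\qquad g_{nk}=t_{nk}+\frac{z_n-y_{nk}}n\quad(k\ge1).$$

Then $Tx=(g_{nk}(x))$ defines a bounded operator $T:X\to c_0$. Its adjoint $T^*c=\sum c_{nk}g_{nk}$ satisfies $\|T^*c\|\ge\frac\alpha2\|c\|_1$. By the closed range theorem $T$ is onto and $T^*\ell_1$ is weak\* closed. Hence $L=Y\cap T^*\ell_1$ is closed. If $T^*c\in L$, application of $\phi_n$ gives

$$nc_{n0}+\sum_{k\ge1}c_{nk}=0.\tag{2}$$

The elements $g_{n0}-ng_{nk}$ belong to $L$ and tend weak\* to $g_{n0}$. So the weak\* closure of $L$ contains every $g_{n0}$, and then every $g_{nk}$. Consequently $F=L^\perp$ equals $\ker T$.

Choose $x_n$ such that $Tx_n$ is the unit vector with index $(n,0)$. By (2), $\|x_n|_L\|\le2/(\alpha n)$. On the other hand $\operatorname{dist}(x_n,F)\ge1/\|g_{n0}\|$, which is bounded away from zero. Thus $(P_2)$ fails.

Next, $\|t_{n0}|_F\|=\|z_n|_F\|\to0$. For $T^*c\in L$, (2) gives

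$$\|g_{n0}-T^*c\|\ge\tfrac\alpha2\big(|1-c_{n0}|+n|c_{n0}|\big)\ge\tfrac\alpha2 .$$

Since $F^\perp=L$, we obtain $\operatorname{dist}(t_{n0},F^\perp)\ge\alpha/4$. Thus $(P_1)$ fails by the dual of 3.1.

3.4. Theorem. *Let $d_1=d_2=\infty$.*

(i) *If $X$ or $Y$ is separable, then neither $(P_1)$ nor $(P_2)$ holds.*

(ii) *If $X$ is WCG, then $(P_2)$ does not hold.*

Proof. (i) By symmetry let $X$ be separable. If $X$ contains no copy of $\ell_1$, apply 3.2.

Suppose $Y$ contains an $\ell_1$-sequence. It has a subsequence $(e_j)$ converging weak\* in $X^*$, and $(e_{2j}-e_{2j-1})$ is a $\sigma$-null $\ell_1$-sequence. Since $Y_s=X^*$ by $(S_2)$, 3.3 applies.

In the remaining case $X$ contains an $\ell_1$-sequence and $Y$ does not. Convex blocks of an $\ell_1$-sequence form an $\ell_1$-sequence. Using 1.6 and taking differences, we obtain a $\sigma$-null $\ell_1$-sequence in $X$. By the dual of 3.3 it suffices to prove $\dim X_s/X=\infty$.

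Suppose not. Then $X_s$ is norm separable, and there is a $\psi\in B(Y^*)\setminus X_s$. The norm-open sets $\{\theta\in X_s\mid\theta(y)\ne\psi(y)\}$, $y\in Y$, cover $X_s$. Countably many of them, given by $y_1,y_2,\dots$, already do so. Choose $u_k\in B(X)$ with $y_j(u_k)\to\psi(y_j)$ for every $j$. By 1.6 some convex blocks of $(u_k)$ converge weak\* to a $\theta\in X_s$. Then $\theta(y_j)=\psi(y_j)$ for every $j$, a contradiction.

(ii) Assume $(P_2)$. Take $z_n\in X^*$ independent modulo $Y$, and $\psi_n\in Y^*$ independent modulo $X$. By $(S_2)$ there are, for each $n$, a sequence $(y_{nk})_k$ in $Y$ converging weak\* to $z_n$, and a $\sigma$-null sequence $(w_{nk})_k$ in $Y$ with $\psi_m(w_{nk})\to\delta_{mn}$ for $m\le n$. Let $L$ be the closed span of all $y_{nk}$ and $w_{nk}$, and put $\tilde X=\{x|_L\mid x\in X\}\subseteq L^*$.

By 3.1, $\tilde X$ is isomorphic to $X/L^\perp$. It is therefore a WCG Banach space. The $y_{nk}$ and $w_{nk}$ separate its points, so it is separable by 1.7. Since $\|x|_L\|\le\|x\|$, the spaces $\tilde X,L$ form a pair. This pair inherits $(P_2)$ because $L$ is closed.

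The $z_n$ vanish on $L^\perp$, and so define elements of $\tilde X^*$ independent modulo $L$. The $\psi_n|_L$ are independent modulo $\tilde X$: the values of $\sum_{m\le n}c_m\psi_m$ along $(w_{nk})_k$ tend to $c_n$, while those of an element of $\tilde X$ tend to $0$. Both codimensions of the new pair are thus infinite, contradicting (i).

Some hypothesis on the spaces is needed in 3.4. The next proof is a closing-off argument of the kind familiar from the theory of Valdivia compacta.

3.5. *Let $I$ be uncountable, let $X=\ell_1(I)$, and let $Y$ consist of the countably supported elements of $\ell_\infty(I)$. Then $d_1=d_2=\infty$, but $(P_1)$ and $(P_2)$ hold.*

Proof. Limits along distinct free ultrafilters on a countable subset of $I$ are independent modulo $X$. Indicators of disjoint uncountable sets are independent modulo $Y$. So $d_1=d_2=\infty$.

Let $C$ be a boundedly closed subspace of $X$ or $Y$, and $a\notin C$ a point of the same space. Write $Q_J$ for multiplication by the indicator of $J$. It suffices to find a countable $J\supseteq\operatorname{supp}a$ with $Q_JC\subseteq C$. For then $Q_JC$ is the set of elements of $C$ supported in $J$, so it is boundedly closed in the pair $\ell_1(J),\ell_\infty(J)$. By the Hahn–Banach theorem or 1.3, some element of the other space, supported in $J$, annihilates $Q_JC$, hence $C$, but not $a$. We obtain $J$ as the union of increasing countable sets $J_k$, with $J_0=\operatorname{supp}a$.

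If $C\subseteq Y$, choose countably many elements of $B(C)$ whose restrictions to $J_k$ are pointwise dense among all such restrictions. Include their supports in $J_{k+1}$. For $c\in B(C)$, the function $Q_Jc$ is then a pointwise limit, hence a $\sigma$-limit, of elements of $B(C)$.

If $C\subseteq X$, consider

$$\delta(x)=\sup_{y\in B(Y)}\big(yx-\|y|_C\|\big),$$

which vanishes exactly on $B(C)$. Choose $J_{k+1}$ so that, for each finitely supported rational $x\in\ell_1(J_k)$, the $y$ supported in $J_{k+1}$ give the same supremum. Such suprema are 1-Lipschitz in $x$. Hence for every $x\in\ell_1(J)$ the $y$ supported in $J$ suffice. For $c\in B(C)$ this gives $\delta(Q_Jc)=0$.

## 4. Second conjugates of boundedly closed functions

For a convex function $(D,f)$ in $E_1$ with linearity space $F$, Brøndsted's two properties read as follows.

(I) *$D$ has a relative interior point.*

(II) *There are $\xi_0\in E_2$, $\varrho>0$ and $\beta\in R$ such that*

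$$f(x)\ge\varrho\operatorname{dist}(x,F)-\beta+\xi_0x\qquad(x\in D).\tag{3}$$

The translation $x_0$ allowed in [2] can be absorbed in $\beta$.

4.1. Theorem. *A boundedly closed convex function $(D,f)$ in $E_1$ is closed, and so equals its second conjugate, in each of the following cases:*

(i) *$\min(d_1,d_2)<\infty$ and $f$ is even;*

(ii) *$d_1<\infty$ and $(D,f)$ has property* (I);

(iii) *$(P_1)$ holds, for instance $\min(d_1,d_2)<\infty$, and $(D,f)$ has property* (II).

Proof. For (i) and (ii), let $C\subseteq E_1\times R$ be a translate of $[D,f]$ containing the origin. The epigraph of its gauge,

$$K=\{(w,t)\mid t\ge0,\ w\in sC\text{ for all }s>t\}\subseteq E_1\times R^2,$$

is a cone. If a bounded net $(w_i,t_i)$ in $K$ converges to $(w,t)$ and $s>t$, then eventually $w_i/s\in C$, whence $w/s\in C$. So $K$ is boundedly closed. As $C=\{w\mid(w,1)\in K\}$, it suffices to show that $K$ is closed. The quotient maps $\pi$ of 2.2 and 2.3 do not depend on the two real coordinates.

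(i) Take $C=[D,f]-(0,f(0))$. Then $K$, $K^+$ and $K^\circ$ are invariant under change of sign of the first component. The cones $\pi(K^+)$ and $\pi(K^\circ)$ are therefore subspaces, and 2.2 or 2.3 applies.

(ii) By 1.2 we can make the origin a relative interior point of $C$. Put $H=m(C)$. Then $K\subseteq H\times R$, and for each bounded $A\subseteq H$ there is a $t$ with $A\times\{t\}\subseteq K$. Hence $\pi(K^+)=\pi(H^+\times R)$ is a subspace, and 2.2 applies.

(iii) Subtracting $\xi_0$, we may assume $\xi_0=0$. Then $f$ is bounded below, so it is constant in the directions of $F$. If $z$ is the $\sigma$-limit of a bounded net in $F$, then $f(x+tz)\le f(x)$ for all $x\in D$ and $t\in R$. Applying this also to $x+tz$ and $-t$ gives equality. So $F$ is boundedly closed, and by the dual of 3.1

$$\operatorname{dist}(\xi,F^\perp)\le c\,\|\xi|_F\|\qquad(\xi\in E_2).$$

Let $A=\{x\mid f(x)\le\gamma\}$. By (3), $A=A_0+F$ for a bounded $A_0\subseteq A$. Suppose $a_i+z_i\to x$ in $\sigma$, with $a_i\in A_0$ and $z_i\in F$. We may assume $a_i\to a$ weak\* in $E_2^*$. Then $x-a$ vanishes on $F^\perp$, so

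$$|(x-a)(\xi)|\le r\|\xi|_F\|\qquad(\xi\in E_2),$$

where $r=c\|x-a\|$. By the bipolar theorem $x-a$ is in the weak\* closure of $rB(F)$. Hence $x$ is in the closure of the bounded set $A_0+rB(F)\subseteq A$, and $x\in A$. All sublevel sets are closed, so $(D,f)$ is closed.

If one of the spaces is separable and $d_1=d_2=\infty$, the conclusion of (i) fails for the zero function on a suitable subspace, by 3.4. The next example shows that evenness cannot be omitted in (i), and that $d_1$ cannot be replaced by $d_2$ in (ii).

4.2. *There is a pair with $d_2=1$ and a boundedly closed Lipschitz convex function on $E_1$ which has no conjugate.*

Proof. On $[0,1]$ let $h(p/q)=1/q$ for reduced fractions, and $h=1$ at irrational points. Let $E_1=C[0,1]$, and let $E_2$ consist of the measures $\mu$ with $\int h\,d\mu=0$. Fix an irrational $s$. The measures $\mu_r=\delta_r-h(r)\delta_s$ belong to $E_2$, and each set $\{r\mid h(r)\le1/n\}$ is dense. Hence

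$$\Big|\max x-\sup_{h(r)\le1/n}\mu_r(x)\Big|\le\|x\|/n .$$

Since $\|\mu_r\|\le1+h(r)$, this shows that $E_1,E_2$ form a pair. It also shows that $f(x)=\max x$ is $\sigma$-lower semi-continuous on balls. The slope of an affine minorant of $f$ must be a probability measure, and $E_2$ contains none because $h>0$.

## 5. Conjugate functions whose domains have relative interior points

5.1. Theorem. *Let $(D,f)$ be a closed convex function in $E_1$ with conjugate $(\Gamma,\varphi)$. If* (3) *holds for some $\varrho>0$ and $\beta$, then $\xi_0$ is a relative interior point of $\Gamma$. The converse holds for all closed convex functions in $E_1$ if and only if $(P_2)$ holds. In particular it holds if $\min(d_1,d_2)<\infty$, and, when one of the spaces is separable, only then.*

Proof. The first step is as in [2, 5.2]. Inequality (3) gives $\xi_0+\varrho B(F^\perp)\subseteq\Gamma$, and 1.1 gives $\Gamma\subseteq\xi_0+F^\perp$. So $\xi_0$ is a relative interior point.

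Now assume $(P_2)$, let $\xi_0$ be a relative interior point of $\Gamma$, and put $L=m(\Gamma)-\xi_0$. By 1.2 there are $\varrho>0$ and $\beta$ with $\varphi\le\beta$ on $\xi_0+\varrho B(L)$. Then

$$\xi_0+\varrho B(L)=\{\xi\mid\varphi(\xi)\le\beta\}\cap\big(\xi_0+\varrho B(E_2)\big)$$

is closed. Thus $L$ is boundedly closed, and $L^\perp=F$ by 1.1. From 1.1 and 3.1 we obtain

$$f(x)\ge\xi_0x+\varrho\|x|_L\|-\beta\ge\xi_0x+\frac\varrho c\operatorname{dist}(x,F)-\beta .$$

For the necessity of $(P_2)$, let $L\subseteq E_2$ be any boundedly closed subspace. The function $(B(L),0)$ is closed and convex, and $0$ is a relative interior point of its domain. Its conjugate is $x\mapsto\|x|_L\|$, with linearity space $L^\perp$. Suppose this conjugate has property (II). Substitute $tx$ and $-tx$ in (3), add, and let $t\to\infty$. This gives (1), so $(P_2)$ follows from 3.1.

The last sentence follows from 2.4 and 3.4 (i).

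Let $\mathfrak C_1$ be the class of closed convex functions in $E_1$ with properties (I) and (II), and $\mathfrak C_2$ the corresponding class in $E_2$. We can now state the main theorem. Brøndsted's theorem on these classes is the case $d_1=d_2=0$.

5.2. Theorem. *For a pair of Banach spaces consider the following statements.*

(A) *One of the spaces has finite codimension in the dual of the other.*

(B) *Every boundedly closed subspace of $E_1$ or $E_2$ is closed.*

(C) *Conjugation maps $\mathfrak C_1$ into $\mathfrak C_2$, and $\mathfrak C_2$ into $\mathfrak C_1$.*

(D) *Conjugation is a bijection between $\mathfrak C_1$ and $\mathfrak C_2$. Two mutually conjugate closed convex functions belong to these classes if and only if both have property* (I). *Moreover, every boundedly closed convex function in $E_i$ with properties* (I) *and* (II) *belongs to $\mathfrak C_i$.*

*In every pair,* (B), (C) *and* (D) *are equivalent and follow from* (A). *If $E_1$ or $E_2$ is weakly compactly generated, in particular separable, all four statements are equivalent. There is a pair in which* (B), (C) *and* (D) *hold and* (A) *fails.*

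Proof. Assume (B). By 5.1 and its dual, a closed convex function has property (II) exactly when its conjugate has (I), and has (I) exactly when its conjugate has (II). With 1.1 this gives the first two assertions of (D). The third is 4.1 (iii) and its dual. Clearly (D) implies (C).

Assume (C), and let $L\subseteq E_2$ be a boundedly closed subspace. The function $(B(L),0)$ belongs to $\mathfrak C_2$; property (II) holds because its domain is bounded. So its conjugate has property (II), and (1) follows as in the proof of 5.1. This gives $(P_2)$, and $(P_1)$ follows dually.

By 2.4, (A) implies (B). If one of the spaces is WCG, (B) implies (A) by 3.4 (ii) or its dual. The last assertion follows from 3.5.

As an illustration, let $S\subseteq[0,1]$, let $E_1=C[0,1]$, and let $E_2$ consist of the measures having no atom at a point of $S$. Since $E_2\supseteq L^1[0,1]$, this is a pair and $d_1=\infty$. Also $d_2=\dim\ell_1(S)$. Hence (D) holds if and only if $S$ is finite.

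Remark 1. In [2] property (II) is written with the semi-norm $\|x|_{F^\perp}\|$, which there equals $\operatorname{dist}(x,F)$. Theorem 5.2, as far as it concerns closed functions, is unchanged if this semi-norm is used. Under (B) the two are equivalent by 3.1. Conversely, the argument for (C) then gives $\varrho\|x|_{L^{\perp\perp}}\|\le\|x|_L\|$, which still forces $L=L^{\perp\perp}$. If one also replaces $m(D)$ by the $\sigma$-closed affine hull, Brøndsted's proof works in every pair, but it then gives no information on distances or on interiors relative to the norm-closed hull.

Remark 2. Nothing is lost by assuming completeness. Suppose $E_1,E_2$ are only normed spaces which norm each other, and $\lambda\in E_1^*\setminus E_2$ is a norm limit of elements of $E_2$. Then $H=\ker\lambda$ is boundedly closed, so $(B(H),0)\in\mathfrak C_1$. Its conjugate $\xi\mapsto\|\xi|_H\|$ has linearity space $\{0\}$ and tends to $0$ as $\xi\to\lambda$. Being a semi-norm, it cannot have property (II), and (C) fails.
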